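# Constructing maximal dual-feasible functions by composition alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rietz, Alves, Valério de Carvalho and Clautiaux gave three principles that extend a maximal dual-feasible function from $[0,1]$ to $\mathbb R$. We ask which functions arise when the results are composed with one another. The first principle, applied only to the Fekete–Schepers functions, turns out to be complete: every symmetric maximal dual-feasible function on $\mathbb R$ is a pointwise limit of such compositions. The other two principles are not complete. On $[0,1]$, the compositions of Fekete–Schepers functions are exactly the maximal dual-feasible step functions with finitely many rational breakpoints and rational values, and they attain the Gilmore–Gomory bound of every cutting stock instance. The same method applies to feasible rational knapsack constraints with coefficients of any sign and unbounded nonnegative integer variables. Every valid inequality with integer data is dominated by one obtained by repeatedly scaling and rounding the constraint, without ever adding two inequalities.

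**Keywords:** Integer linear programming; dual-feasible functions; composition; Chvátal–Gomory rounding.

## 1 Introduction

Dual-feasible functions go back to Johnson [12] and are a standard source of fast lower bounds and valid inequalities [2, 8]. In [15], Rietz, Alves, Valério de Carvalho and Clautiaux proposed three principles that extend maximal functions from $[0,1]$ to $\mathbb R$. Each principle prescribes a rigid shape outside $[0,1]$, so that most maximal functions on $\mathbb R$ are not of these forms. However, the functions produced by the principles can be composed. This raises the question of how much can be constructed from them by composition.

In this paper, we answer this question. Let $u_2,u_3,\dots$ be the step functions of Fekete and Schepers [9], and let $F_2,F_3,\dots$ be their extensions by Principle I. We prove three results.

- The pointwise limits of compositions of the $F_N$ are exactly the symmetric maximal dual-feasible functions on $\mathbb R$ (Theorem 2). By [13], the only maximal functions left out are $cx$ with $0\le c<1$. Principles II and III fail to have this property, even if convex combinations are allowed.
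- The finite compositions of the $u_N$ are exactly the maximal dual-feasible step functions on $[0,1]$ with finitely many rational breakpoints and rational values (Theorem 3). For each cutting stock instance, one of them gives the column generation bound of [11] (Corollary 1).
- Every valid inequality with integer data for a nonempty set $\{x\in\mathbb Z^n_+:a\cdot x\le\beta\}$ with rational $a,\beta$ is dominated by one obtained from a nested floor function $\lfloor\lambda_r\lfloor\cdots\lfloor\lambda_1y\rfloor\cdots\rfloor\rfloor$ (Theorem 4).

Composition was already used in [9] to strengthen bounds, and it is a standard construction in [2, 8]. The completeness results we know of all use addition as well. Chvátal [7] and Schrijver [16] derive the valid inequalities of rational integer programs by nonnegative combinations and rounding, and Blair and Jeroslow [3] give the corresponding statement for functions. The subadditive networks of [6] also combine several rows in each layer. Galesi, Pudlák and Thapen [10] refute any infeasible 0/1 system with five inequalities in memory, but the original constraints may be reloaded and added at any time. In our derivations there is only one inequality, and the original one is lost after the first step. Finally, Köppe and Wang [13] approximate continuous symmetric maximal functions uniformly by extreme functions. Their approximants are built from the target, whereas ours are generated by one fixed explicit sequence, and our targets may be discontinuous.

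In Section 2, we collect the definitions and known results. Section 3 contains the main theorems. They rest on viewing a long composition as a control process, in which the fractional parts are the controls. Examples and a lower bound on the number of factors are given in Section 4, and Section 5 concludes the paper.

## 2 General dual-feasible functions

**Definition 1.** *A function $f:\mathbb R\to\mathbb R$ is a* general dual-feasible function *if $\sum_i x_i\le1$ implies $\sum_i f(x_i)\le1$ for every finite family of real numbers. A function $[0,1]\to[0,1]$ with this property on its domain is a* (standard) dual-feasible function. *Such a function is* maximal *(an MDFF) if no other one of the same kind dominates it pointwise.*

A function is *symmetric* if $f(x)+f(1-x)=1$ for all $x$, and *superadditive* if $f(x)+f(y)\le f(x+y)$ whenever these values are defined. We denote by $\mathcal M$ the set of symmetric general MDFFs.

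**Theorem 1.**

*(a) [8, 15] A function $f:\mathbb R\to\mathbb R$ belongs to $\mathcal M$ if and only if $f(0)=0$ and $f$ is nondecreasing, superadditive and symmetric. The same conditions on $[0,1]$ characterize the standard MDFFs.*

*(b) [2, Proposition 3.4] If $f\in\mathcal M$, then $t:=\sup_{x>0}f(x)/x$ is finite, and $0\le tx-f(x)\le t-1$ for all $x\in\mathbb R$.*

*(c) [13, Theorem 4] The general MDFFs outside $\mathcal M$ are the functions $cx$ with $0\le c<1$.*

By part (a), $\mathcal M$ is closed under composition, convex combinations and pointwise limits. Part (c) is not used in our proofs.

We write $\mathsf{frac}(x)=x-\lfloor x\rfloor$. The principles of [15] extend a standard MDFF $g$ to a function $f\in\mathcal M$ as follows.

*Principle I.* Choose $b\ge b_0:=\sup\{g(x)+g(y)-g(x+y-1):x,y\in[0,1],\ x+y\ge1\}$, where always $b_0\le2$. Set $f(x)=g(\mathsf{frac}(x))+b\lfloor x\rfloor$ for $x<1$, and $f(x)=1-f(1-x)$ for $x\ge1$.

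*Principles II and III.* Set $f(x)=tx+1-\kappa$ for $x<0$ and $f(x)=t(x-1)+\kappa$ for $x>1$. In Principle II, $g$ has Lipschitz constant $t$ and $1\le\kappa\le t$. In Principle III, $g(x)\le tx$ on $[0,1]$ and $\kappa=t$.

For an integer $N\ge2$, the Fekete–Schepers function is
$$u_N(x):=\begin{cases}x,&\text{if }Nx\in\mathbb Z,\\ \lfloor Nx\rfloor/(N-1),&\text{otherwise,}\end{cases}\qquad x\in[0,1].$$
It is a standard MDFF, denoted by $f_{FS,1}$ with parameter $N-1$ in [8].

**Lemma 1.** *Principle I applies to $u_N$ with $b=N/(N-1)$. The resulting function $F_N\in\mathcal M$ satisfies*
$$F_N(x)=\lfloor Nx\rfloor/(N-1)\quad\text{whenever }Nx\notin\mathbb Z. \tag{1}$$

*Proof.* Write $u_N(x)=(Nx-\psi(x))/(N-1)$, where $\psi(x)=x$ if $Nx\in\mathbb Z$, and $\psi(x)=\mathsf{frac}(Nx)$ otherwise. To obtain $b_0\le N/(N-1)$, we need $\psi(x+y-1)\le\psi(x)+\psi(y)$. This is clear if both $Nx$ and $Ny$ are integers. If only $Nx$ is, then $\psi(x+y-1)=\psi(y)$. If neither is, then either $\psi(x+y-1)=\mathsf{frac}(Nx+Ny)$ or $\psi(x)+\psi(y)=1$. The inequality holds in each case. Formula (1) follows by substitution for $x<1$, and by symmetry for $x>1$. □

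Throughout, a *composition* has finitely many factors, and at least one. Functions of one variable act on vectors coordinatewise, and $\mathbf 1$ is the all-ones vector.

## 3 Composition principles

In this section, we first show that successive roundings can lead a vector along a prescribed segment, unless the segment meets one of certain hyperplanes. We then check that dual feasibility excludes these hyperplanes.

### 3.1 Steering a vector by roundings

Fix $n\ge1$ and $\delta\in\{0,1\}$. The case $\delta=1$ describes the functions $F_N$, and the case $\delta=0$ describes Chvátal–Gomory rounding. For $y\in\mathbb R^n$ and an integer $N\ge2$, let
$$r_N(y):=\frac{\lfloor Ny\rfloor}{N-\delta}=y+\frac{\delta y-\mathsf{frac}(Ny)}{N-\delta}. \tag{2}$$
We call the step from $y$ to $r_N(y)$ a *move* if $Ny$ has no integer coordinate. In that case, $r_N$ is constant near $y$. A point is *reachable* from $y$ if a finite, possibly empty, sequence of moves leads to it.

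By (2), a move is an Euler step for the equation $y'=\delta y-\theta$ with the control $\theta=\mathsf{frac}(Ny)$. For a constant control $p\in(0,1)^n$, the solutions are the straight trajectories
$$\varphi_s(y,p):=\begin{cases}y-sp,&\text{if }\delta=0,\\ p+e^s(y-p),&\text{if }\delta=1.\end{cases}$$

A *rational hyperplane* has an equation $k\cdot x=m$ with $k\in\mathbb Z^n\setminus\{0\}$ and $m\in\mathbb Z$. Let $\nu(k):=\sum_j\max\{0,-k_j\}$. We call the pair $(k,m)$ a *barrier* for $p$ if
$$\delta m+\nu(k)=1\quad\text{and}\quad k\cdot p<\delta m .$$
Finally, let $\Omega$ be the open set of vectors with pairwise distinct coordinates, all in $(0,1)$ if $\delta=0$, and all smaller than $1/2$ if $\delta=1$.

**Proposition 1.** *Let $a\in\Omega$, $p\in(0,1)^n$ and $T>0$. Suppose that $k\cdot\varphi_s(a,p)\ne m$ for all $s\in[0,T]$ and all barriers $(k,m)$ for $p$. Let $V$ be an open set containing $\varphi_T(a,p)$. Then $a$ has a neighbourhood $U$ such that a point of $V$ is reachable from every $y\in U$ without integer coordinates.*

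The proof uses four lemmas, in which these data are fixed. Choosing a multiplier in order to place fractional parts is a known device for strengthening a single cut, see [1]. The feedback rule in Lemma 3 is a simple form of extremal aiming [14].

Choose $\eta\in(0,1/2)$ with $p\in[\eta,1-\eta]^n$. For all $k$, we have
$$k\cdot p+\nu(k)=\sum_{k_j>0}k_jp_j+\sum_{k_j<0}|k_j|(1-p_j)\ge\eta\|k\|_1. \tag{3}$$
A *corner box* is a product of $n$ intervals, each equal to $(0,\eta)$ or $(1-\eta,1)$.

**Lemma 2.** *There is a finite set $\mathcal K\subset\mathbb Z^n\setminus\{0\}$ with the following property. If $k\cdot y\notin\mathbb Z$ for all $k\in\mathcal K$, then each corner box contains $\mathsf{frac}(Ny)$ for infinitely many positive integers $N$.*

*Proof.* Regard a corner box $Q$ as an open subset of $\mathbb R^n/\mathbb Z^n$. Take a continuous function with mean value $1$ that equals $-1$ outside $Q$. By uniform approximation, we get a real trigonometric polynomial $P_Q$ that is negative outside $Q$ and has a positive constant term. Let $\mathcal K$ contain the nonzero frequencies of all $P_Q$. If $k\cdot y\notin\mathbb Z$ for all $k\in\mathcal K$, then the averages $\frac1M\sum_{N=1}^MP_Q(Ny)$ converge to the constant term. Hence, $P_Q(Ny)>0$ for infinitely many $N$. □

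The hyperplanes $k\cdot x=m$ with $k\in\mathcal K$ and $m\in\mathbb Z$ are called *singular*, and the points outside them *regular*. A bounded set meets only finitely many singular hyperplanes.

Let $W$ be the set of points from which some point of $V$ is reachable. This set is open, because $V$ is open and moves are locally constant.

**Lemma 3.** *Let $q\in[\eta,1-\eta]^n$ and $S\ge0$. If $\varphi_s(y,q)$ is regular for all $s\in[0,S]$ and $\varphi_S(y,q)\in W$, then $y\in W$.*

*Proof.* Let $C$ be a compact neighbourhood of this trajectory that consists of regular points. Fix a large integer $N_0$ and put $h:=1/(N_0-1)$. The condition $\mathsf{frac}(Nz)\in Q$ is open in $z$. By Lemma 2 and compactness, there is an $N_1$ such that, for every $z\in C$ and every corner box $Q$, some $N\in[N_0,N_1]$ gives $\mathsf{frac}(Nz)\in Q$.

Start with $z_0:=y$ and $s_0:=0$. Given $z_i\in C$ and $s_i\le S$, let $e_i:=z_i-\varphi_{s_i}(y,q)$. Choose $N\in[N_0,N_1]$ such that $\theta:=\mathsf{frac}(Nz_i)$ satisfies $\theta_j\in(1-\eta,1)$ where $e_{ij}\ge0$, and $\theta_j\in(0,\eta)$ where $e_{ij}<0$. Put $h_i:=1/(N-\delta)$ and $z_{i+1}:=r_N(z_i)$. Let $s_{i+1}:=s_i+h_i$ if $\delta=0$, and $s_{i+1}:=s_i+\log(1+h_i)$ if $\delta=1$. Then (2) gives
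$$e_{i+1}=(1+\delta h_i)e_i-h_i(\theta-q).$$
In every coordinate, $\theta-q$ has modulus less than $1$, and its sign is that of $e_i$ unless the latter is zero. Therefore,
$$\|e_{i+1}\|_\infty\le\max\{(1+\delta h_i)\|e_i\|_\infty,\ h\},$$
and induction yields $\|e_i\|_\infty\le h\exp(\delta s_i)$.

For large $N_0$, the points $z_i$ thus stay in $C$ as long as $s_i\le S$. Each time increment lies between $\log(1+1/N_1)$ and $h$. Hence, there is a last index $i$ with $s_i\le S$, and the corresponding point $z_i$ tends to $\varphi_S(y,q)$ as $N_0\to\infty$. Since $W$ is open, $z_i\in W$ for large $N_0$, and so $y\in W$. □

The next lemma shows that one move suffices to jump over a hyperplane that is not a barrier.

**Lemma 4.** *Let $y$ lie on exactly one rational hyperplane $k\cdot x=m$, where the entries of $(k,m)$ have greatest common divisor $1$. Suppose that $k\cdot p<\delta m$ and that $(k,m)$ is not a barrier. Then there are points $z$ arbitrarily close to $y$ with $k\cdot z>m$, each of which is reached by one move from $\varphi_{-s}(y,p)$ for all sufficiently small $s>0$.*

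*Proof.* By (3), the integer $\delta m+\nu(k)$ is positive. It is not $1$, so it is at least $2$. We claim that there are arbitrarily large $N$ for which, for all small $s>0$, the point $x:=\varphi_{-s}(y,p)$ admits the move $r_N$, the vector $\lfloor Nx\rfloor$ is independent of $s$, and
$$k\cdot\lfloor Nx\rfloor=Nm-1+\nu(k). \tag{4}$$
Two cases are distinguished.

1. $\|k\|_1\ge2$. On $(0,1)^n$, the form $k\cdot\theta$ takes all values strictly between $-\nu(k)$ and $\|k\|_1-\nu(k)$. Choose $\theta\in(0,1)^n$ with $k\cdot\theta=1-\nu(k)$. The integer vectors $k'$ with $k'\cdot y\in\mathbb Z$ are exactly the integer multiples of $k$, and each satisfies $k'\cdot\theta\in\mathbb Z$. By Kronecker's theorem, $\mathsf{frac}(Ny)$ is arbitrarily close to $\theta$ for arbitrarily large $N$. Since $k\cdot\mathsf{frac}(Ny)$ is an integer, it then equals $1-\nu(k)$. This gives the claim for all $x$ near $y$.

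2. $\|k\|_1=1$, say $k_j=\pm1$. Then $y_j=k_jm$, and the other coordinates of $y$ are irrational. Take any $N$. For small $s>0$, we have $k\cdot x<m$. Hence, $\lfloor Nx_j\rfloor=Nm-1$ if $k_j=1$, and $\lfloor Nx_j\rfloor=-Nm$ if $k_j=-1$. The claim follows again.

The point $z:=r_N(x)$ is at distance $O(1/N)$ from $y$, and (4) yields
$$k\cdot z-m=\frac{\delta m+\nu(k)-1}{N-\delta}>0 .\qquad□$$

The starting point may lie on many singular hyperplanes at once. The last lemma deals with this.

**Lemma 5.** *If $y\in\Omega$ has no integer coordinate, then every neighbourhood of $y$ contains a regular point reachable from $y$.*

*Proof.* Let $O\subseteq\Omega$ be a bounded open neighbourhood of $y$ in which no point has an integer coordinate. It suffices to reach a point of $O\setminus H$ for a given rational hyperplane $H=\{x:k\cdot x=m\}$. Indeed, we can then continue from that point with $O\setminus H$ in place of $O$, and so discard the finitely many singular hyperplanes meeting $O$.

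Suppose that all points of $O$ reachable from $y$ lie in $H$. There are arbitrarily large $N$ with $\mathsf{frac}(Ny)$ close to $\mathsf{frac}(y)$. One move thus leads to a rational point of $O$, and we may assume that $y$ is rational.

Let $z\in O$ be rational and reachable from $y$, and let $N$ be a positive integer such that $Nz$ has no integer coordinate. Adding to $N$ a large multiple of a common denominator of $z$ preserves $\mathsf{frac}(Nz)$ and gives a move that ends in $O$. Both ends of this move lie in $H$, so (2) implies
$$k\cdot\mathsf{frac}(Nz)=\delta m. \tag{5}$$

Let $K$ be a common denominator of $y$, and let $L$ be a large multiple of $K$. The move $r_{L-1}$ takes $y$ to
$$y':=\frac{Ly-\lfloor y\rfloor-\mathbf 1}{L-1-\delta}.$$
This point is close to $y$, so $\lfloor y'\rfloor=\lfloor y\rfloor$. Since $(L-\delta)y'=(Ly-\lfloor y\rfloor-\mathbf 1)+y'$, the move $r_{L-\delta}$ takes $y'$ to
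$$z:=\frac{Ly-\mathbf 1}{L-2\delta}=y+\frac{2\delta y-\mathbf 1}{L-2\delta}\in O .$$

Given $\tau>0$, let $L\to\infty$ and choose $N\equiv1-\delta\pmod K$ with $N/(L-2\delta)\to\tau$. Modulo $\mathbb Z^n$, the vector $Nz$ tends to $(1-\delta)y+\tau(2\delta y-\mathbf 1)$. Therefore, (5) gives
$$\sum_jk_j\,\mathsf{frac}(y_j-\tau)=0\quad(\delta=0),\qquad\sum_jk_j\,\mathsf{frac}\big(\tau(2y_j-1)\big)=m\quad(\delta=1),$$
for all $\tau>0$ outside the discrete set where some argument is an integer.

The $j$-th fractional part has its first jump at $\tau=y_j$ if $\delta=0$, and at $\tau=1/(1-2y_j)$ if $\delta=1$. These numbers are positive and distinct, because $y\in\Omega$. At the smallest of them with $k_j\ne0$, exactly one nonzero term of the sum jumps. This is a contradiction. □

*Proof of Proposition 1.* By (3), every barrier has $\|k\|_1<1/\eta$, so the barrier hyperplanes form a locally finite family. Hence, there is an open set $U\subseteq\Omega$ containing $a$ such that, for every $y\in U$, the trajectory $\varphi_s(y,p)$, $0\le s\le T$, avoids them and ends in $V$.

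Call $y\in U$ *generic* if neither end of its trajectory lies on a rational hyperplane, and no point of the trajectory lies on two distinct ones. A trajectory that meets an affine subspace $A$ of dimension $n-2$ starts in $A+\mathbb Rp$ if $\delta=0$, and in the affine hull of $A\cup\{p\}$ if $\delta=1$. The non-generic points are thus covered by countably many hyperplanes, and the generic points are dense in $U$. We proceed in three steps.

1. *Every generic $y\in U$ belongs to $W$.* Its trajectory meets the singular hyperplanes at finitely many times, all in $(0,T)$. By Lemma 3, the part after the last of these times lies in $W$. We now work backwards.

   Let $y^*$ be a singular point of the trajectory, and suppose that the part between $y^*$ and the next singular point, or the end, lies in $W$. Write the unique rational hyperplane through $y^*$ as $k\cdot x=m$, with coprime entries. It does not contain the trajectory, so we may choose the sign of $(k,m)$ such that $k\cdot p<\delta m$. By the choice of $U$, the pair $(k,m)$ is not a barrier.

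   Fix a small $\gamma>0$, and let $z$ be close to $y^*$ with $k\cdot z>m$. The function $k\cdot\varphi_s(z,p)$ increases with $s$, so the trajectory of $z$ for $0\le s\le\gamma$ avoids this hyperplane. By continuity, it also avoids the other singular hyperplanes and ends in the open set $W$. Lemma 3 gives $z\in W$. Lemma 4 now yields $\varphi_{-s}(y^*,p)\in W$ for all small $s>0$. By Lemma 3, the same holds for the whole part between the preceding singular point and $y^*$. If there is no preceding singular point, then $y\in W$.

2. *Every regular $y\in U$ belongs to $W$.* For small $S>0$, all trajectories $\varphi_s(y,q)$ with $0\le s\le S$ and $q\in(\eta,1-\eta)^n$ consist of regular points of $U$. Their ends form a nonempty open set, which contains a generic point. Step 1 and Lemma 3 give $y\in W$.

3. *Every $y\in U$ without integer coordinates belongs to $W$.* This follows from Lemma 5 and Step 2. □

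### 3.2 General functions

We can now show that Principle I is complete.

**Theorem 2.** *A function $f:\mathbb R\to\mathbb R$ is the pointwise limit of a sequence of compositions of $F_2,F_3,\dots$ if and only if $f\in\mathcal M$. If $f$ is continuous, then the convergence is uniform on bounded intervals.*

*Proof.* Necessity follows from the closure properties of $\mathcal M$.

Let $f\in\mathcal M$. It suffices to approximate $f$ on every finite set. We then obtain a sequence that converges on a countable dense set containing the discontinuities of $f$. As all the functions are nondecreasing, it converges everywhere, and locally uniformly if $f$ is continuous.

All members of $\mathcal M$ are symmetric and fix $0$, $1/2$ and $1$. We may therefore assume that the finite set consists of the coordinates of a vector $a$, which are distinct, nonzero and smaller than $1/2$.

Principle II with $g(x)=x$, $t=3$ and $\kappa=2$ gives the function $f_0\in\mathcal M$ that equals $x$ on $[0,1]$ and $3x-1$ elsewhere. It satisfies $0<3x-f_0(x)<2$ for $x\notin\{0,1\}$. Replace $f$ by $(1-\varepsilon)f+\varepsilon f_0$ with a small $\varepsilon>0$. By Theorem 1(b), we then have a number $t>1$ with
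$$p:=\frac{ta-f(a)}{t-1}\in(0,1)^n .$$
Take $\delta=1$. Then $\varphi_{\log t}(a,p)=f(a)$.

Suppose that $k\cdot\varphi_s(a,p)=m$ for a barrier $(k,m)$ and some $s\in[0,\log t)$. Since $k\cdot p<m$, the left-hand side is strictly increasing in $s$. Hence,
$$k\cdot a\le m<k\cdot f(a).$$
Take $k_j$ items of size $a_j$ for each $k_j>0$, and $|k_j|$ items of size $1-a_j$ for each $k_j<0$. Their total size is $k\cdot a+\nu(k)\le m+\nu(k)=1$. By symmetry, the sum of their values under $f$ is $k\cdot f(a)+\nu(k)>1$. This contradicts dual feasibility.

Let $V$ be any open neighbourhood of $f(a)$. We have shown that Proposition 1 applies with $T$ slightly smaller than $\log t$. Let $U$ be the resulting neighbourhood of $a$. By (1) and monotonicity,
$$\frac{Nx-1}{N-1}\le F_N(x)\le\frac{Nx}{N-1}\quad\text{for all }x .$$
Thus, $F_N(x)\to x$, and $F_N(x)<x$ for $x<0$. Any integer coordinate of $a$ is negative. Hence, for large $N$, the point $F_N(a)$ lies in $U$ and has no integer coordinate. A sequence of moves leads from it into $V$, and by (1) each move is an application of one of the functions $F_2,F_3,\dots$ □

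The proof uses only (1) and $F_N\in\mathcal M$, so the theorem holds for every sequence with these two properties.

Principles II and III cannot replace Principle I. Their functions have the form $t(x-1)+\kappa$ on $(1,\infty)$, with $t,\kappa\ge1$. This form is preserved by compositions, convex combinations and pointwise limits, and $F_2$ does not have it.

Composition cannot be replaced by convex combination either. For the functions of Principle I, the difference $f(x)-f(x-1)$ is constant on $x<1$. This property is preserved by convex combinations and pointwise limits, and it fails for $f_0$.

### 3.3 Standard functions

On $[0,1]$, no limit is needed. We call $g:[0,1]\to[0,1]$ a *rational step function* if its values are rational and, for some integer $q\ge2$, it is constant on each interval $(i/q,(i+1)/q)$.

We will use the following observation, where $D$ is a positive integer:
$$u_{D+1}\text{ is equal to }c\text{ on a neighbourhood in }[0,1]\text{ of each }c\in\{0,\tfrac1D,\dots,1\}. \tag{6}$$
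For $0<c<1$, this holds because $(D+1)c=Dc+c$ is not an integer and has floor $Dc$. For $c\in\{0,1\}$, it follows directly from the definition.

**Theorem 3.** *A function $g:[0,1]\to[0,1]$ is a composition of Fekete–Schepers functions if and only if it is an MDFF and a rational step function.*

*Proof.* A composition of the $u_N$ is an MDFF by Theorem 1(a). It is constant on the open steps of its innermost factor, and its values are rational.

Conversely, let $g$ be an MDFF and a rational step function, with $q$ as above. Dual feasibility gives $g(1/M)\le1/M$ for every positive integer $M$. Hence, $g=0$ on $[0,1/q)$, and $g=1$ on $(1-1/q,1]$ by symmetry. The function $u_q$ fixes the points $i/q$ and maps $(i/q,(i+1)/q)$ to $i/(q-1)$. This value lies in the same interval if $0<i<q-1$, and it is $0$ or $1$ in the two remaining cases. Therefore, $g=g\circ u_q$.

Extend $g$ to a member of $\mathcal M$ by Principle I. Each $F_N$ coincides with $u_N$ on $[0,1]$. Thus, Theorem 2 gives a composition $G$ of the $u_N$ that is as close to $g$ as we wish on the finite range of $u_q$. Let $D$ be a common denominator of the values of $g$. By (6), we can choose $G$ so that $u_{D+1}\circ G=g$ on that range. Then
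$$g=u_{D+1}\circ G\circ u_q .\qquad□$$

### 3.4 Valid inequalities and lower bounds

With $\delta=0$, we obtain an exact result that also covers negative coefficients. A *nested floor function* is a function
$$\Phi(y)=\lfloor\lambda_r\lfloor\cdots\lfloor\lambda_2\lfloor\lambda_1y\rfloor\rfloor\cdots\rfloor\rfloor$$
with rational $\lambda_1,\dots,\lambda_r\ge0$. It is nondecreasing and superadditive. Applying it to an inequality amounts to scaling and rounding that inequality $r$ times.

**Theorem 4.** *Let $a\in\mathbb Q^n$ and $\beta\in\mathbb Q$, and suppose that $X:=\{x\in\mathbb Z^n_+:a\cdot x\le\beta\}$ is nonempty. If $c\in\mathbb Z^n$, $\gamma\in\mathbb Z$ and $c\cdot x\le\gamma$ on $X$, then there is a nested floor function $\Phi$ with $\Phi(a_j)\ge c_j$ for all $j$ and $\Phi(\beta)\le\gamma$.*

*Proof.* After scaling, $a$ and $\beta$ are integral. A variable with $a_j=0$ has $c_j\le0=\Phi(0)$ and can be deleted.

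Since $X\ne\emptyset$, we have $c\cdot x\le0$ whenever $x\ge0$ and $a\cdot x\le0$. By Farkas' lemma, the interval $I:=\{t\ge0:c\le ta\}$ is nonempty. If $I=\{0\}$, then $c\le0$, and some $j$ has $a_j<0$ and $c_j=0$. Large multiples of the $j$-th unit vector lie in $X$, so $\gamma\ge0$, and $\Phi=0$ suffices.

Otherwise, we claim that there are a rational $t\in I$ with $t>0$ and a positive integer $P$ such that
$$a\cdot x+Pz\le\beta\ \Longrightarrow\ c\cdot x+tPz\le\gamma\qquad(x\in\mathbb Z^n_+,\ z\in\mathbb Z). \tag{7}$$

1. If $I=\{t\}$, then there are $i,l$ with $a_i>0>a_l$, $c_i=ta_i$ and $c_l=ta_l$. Take $P:=a_i|a_l|$. Add $z|a_l|$ to $x_i$ if $z\ge0$, and add $|z|a_i$ to $x_l$ if $z<0$. This reduces (7) to the validity of $c\cdot x\le\gamma$.

2. If $I$ has interior points, take a rational one as $t$. Then all coordinates of $ta-c$ are positive. A violation of (7) implies $(ta-c)\cdot x<t\beta-\gamma$, which confines $x$ to a finite set independent of $P$. For large $P$, the premise of (7) then forces $z\le0$, and the failure of its conclusion forces $z\ge0$. This is impossible, since (7) holds for $z=0$.

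For real $y$, define
$$v(y):=\frac1t\max\{c\cdot x+tPz:\ a\cdot x+Pz\le y,\ x\in\mathbb Z^n_+,\ z\in\mathbb Z\}.$$
The maximum exists, because the objective takes values in a discrete set and is at most $ty$. The function $v$ is nondecreasing and superadditive, and it satisfies
$$v(y)\le y,\qquad v(0)=0,\qquad v(\pm P)=\pm P,\qquad tv(a_j)\ge c_j,\qquad tv(\beta)\le\gamma .$$

The integers $y$ with $v(y)=y$ are closed under addition and include $\pm P$. Hence, they form a group $d\mathbb Z$ with $d\ge1$. If $d=1$, then $\Phi(y)=\lfloor ty\rfloor$ suffices. Assume $d\ge2$, and put $h(y):=v(dy)/d$. Superadditivity gives $h(y+1)=h(y)+1$.

Take $\delta=0$ and $w:=(1/d,\dots,(d-1)/d)$. Since $0\le h(w_i)<w_i$, the vector $p:=w-h(w)$ lies in $(0,1)^{d-1}$, and $\varphi_1(w,p)=h(w)$.

Suppose that $k\cdot\varphi_s(w,p)=m$ for a barrier $(k,m)$ and some $s\in[0,1)$. As $k\cdot p<0$, we get $k\cdot w\le m<k\cdot h(w)$. Since $\nu(k)=1$, one entry $k_l$ equals $-1$, and the others are nonnegative. Therefore,
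$$\sum_{i\ne l}k_ih(w_i)-m\le h\Big(\sum_{i\ne l}k_iw_i-m\Big)\le h(w_l).$$
This says that $k\cdot h(w)\le m$, a contradiction.

We apply Proposition 1 with $T$ slightly smaller than $1$ and
$$V:=\{z:h(w_i)<z_i<h(w_i)+1/(td)\text{ for all }i\}.$$
It gives a finite sequence of maps $y\mapsto\lfloor Ny\rfloor/N$ whose composite $R$ satisfies $R(w)\in V$. These maps fix $0$ and commute with integer translations, so $h\le R<h+1/(td)$ on all of $\frac1d\mathbb Z$. The function $\Phi(y):=\lfloor td\,R(y/d)\rfloor$ is a nested floor function. It satisfies $\Phi(a_j)\ge\lfloor tv(a_j)\rfloor\ge c_j$ and $\Phi(\beta)<tv(\beta)+1\le\gamma+1$. Since $\Phi(\beta)$ is an integer, the proof is complete. □

Consider now the cutting stock problem with sizes $\ell\in\mathbb R^n$ and demands $d\in\mathbb R^n_+$. Its linear programming bound is
$$z_{LP}:=\sup\{d\cdot w:\ w\cdot x\le1\text{ for all }x\in\mathbb Z^n_+\text{ with }\ell\cdot x\le1\}.$$
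For positive sizes, this is the bound of Gilmore and Gomory [11]. Sizes of arbitrary sign are considered in [15].

**Corollary 1.**

*(a) If $\ell\in(0,1]^n$, then $\sum_id_iG(\ell_i)=z_{LP}$ for some composition $G$ of Fekete–Schepers functions.*

*(b) If $\ell\in\mathbb Q^n$ and $z_{LP}$ is finite, then $\sum_id_if(\ell_i)=z_{LP}$ for some general dual-feasible function $f=\Phi/\gamma$, where $\Phi$ is a nested floor function and $\gamma$ is a positive integer.*

*Proof.* In both cases, the feasible vectors $w$ form a rational polyhedron, so there is a rational optimal $w$. Every dual-feasible function gives a feasible vector. It thus suffices to dominate $w$.

(a) We may take $w\ge0$. Assign to each size the largest $w_i$ of an item of that size, and assign $0$ to all other arguments. This defines a standard dual-feasible function, which by Zorn's lemma is dominated by an MDFF $g$. By Principle I and Theorem 2, some composition $G'$ of the $u_N$ is as close to $g$ as we wish at the sizes. If $D$ is a common denominator of $w$, then (6) and monotonicity give $u_{D+1}(G'(\ell_i))\ge w_i$ for all $i$.

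(b) Write $w=c/\gamma$ with integral $c$ and a positive integer $\gamma$, and apply Theorem 4 with $a=\ell$ and $\beta=1$. The function $\Phi/\gamma$ is dual-feasible, since it is nondecreasing, superadditive and at most $1$ at $1$. □

## 4 Examples

In this section, we give explicit compositions for each of the three main theorems.

### 4.1 From Theorem 2

For $1<C<2$, the function $f_{BJ,1}(\cdot;C)$ of Burdett and Johnson [4] is given on $[0,1]$ by
$$g_t(x)=\min\{1,\max\{0,\ tx-(t-1)/2\}\},\qquad t=\frac C{2-C}.$$
For $K\ge3$, the function $u_{K-1}$ fixes $0$ and $1$, and it maps $i/K$ to $(i-1)/(K-2)$ for $0<i<K$. Let $L>M\ge1$ be integers with $L-M$ even, and put
$$G:=u_{M+1}\circ u_{M+3}\circ\cdots\circ u_{L-1}\circ u_{L+1}.$$
If $(L+1)x\notin\mathbb Z$, then $u_{L+1}(x)=i/L$ with $|i-Lx|\le1$, and the remaining factors take $i/L$ to $g_{L/M}(i/L)$. Hence, $|G-g_{L/M}|\le1/M$ at these points, and everywhere by monotonicity. With $L=tM+O(1)$, we approximate $g_t$ uniformly within $\varepsilon$ using $O(1/\varepsilon)$ factors.

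This order is optimal. In particular, the number of factors in Theorem 2 cannot be bounded if locally uniform convergence is required.

**Proposition 2.** *Let $g$ be a continuous standard MDFF other than the identity. There is a constant $c>0$ such that, for all small $\varepsilon>0$, every composition $G$ of the $u_N$ with $\sup|G-g|\le\varepsilon$ has at least $c/\varepsilon$ factors.*

*Proof.* Since $g$ maps onto $[0,1]$, the function $G$ takes at least $1/(2\varepsilon)$ values. The function $u_N$ takes at most $2N$ values. Hence, every factor has $N\ge1/(4\varepsilon)$, and so $u_N(x)\le Nx/(N-1)\le x/(1-4\varepsilon)$. By symmetry, there is an $x_0>0$ with $g(x_0)>x_0$. If $G$ has $r$ factors, then $(1-4\varepsilon)^{-r}\ge(g(x_0)-\varepsilon)/x_0$, which gives the claim. □

### 4.2 From Theorem 3

The symmetric function $f_{CCM,1}(\cdot;C)$ of [5] equals $\lfloor Cx\rfloor/\lfloor C\rfloor$ for $0\le x<1/2$. For rational $C\ge1$, it is a rational step function, and hence a composition of Fekete–Schepers functions. For instance, checking the steps in $[0,1/2]$ gives
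$$f_{CCM,1}(\cdot;5/2)=u_3\circ u_5,\qquad f_{CCM,1}(\cdot;3)=u_4\circ u_6 .$$

As an illustration of Corollary 1, take $M\ge1$ items of size $2/5$ and $2M$ items of size $1/4$. They fit into $M$ bins. No single $u_N$ gives the value $M$, because $u_N(1/4)=0$ for $N\le3$, while $u_N(2/5)<1/2$ and $u_N(1/4)\le1/4$ for $N\ge4$. However, $u_5\circ u_8$ maps $2/5$ through $3/7$ to $1/2$ and fixes $1/4$. It therefore gives exactly $M$.

### 4.3 From Theorem 4

The multipliers $\lambda_1=5/8$ and $\lambda_2=2/5$ give the derivation
$$8x_1+5x_2-8x_3\le20,\qquad5x_1+3x_2-5x_3\le12,\qquad2x_1+x_2-2x_3\le4 .$$
One rounding cannot produce these coefficients, because $8\lambda\ge2$ implies $20\lambda\ge5$.

## 5 Conclusions

In this paper, we showed that Principle I of [15], applied to one classical sequence of functions, generates every symmetric general MDFF under composition and pointwise limits. On $[0,1]$, we determined the finite compositions exactly and showed that they attain the Gilmore–Gomory bound. For one feasible rational constraint in unbounded nonnegative integer variables, scaling and rounding alone dominate every valid inequality with integer data.

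These are existence results. Their proofs use compactness and give no general upper bound on the number of factors. It remains open how this number depends on the size of the data, and whether short compositions with good bounds can be found efficiently.
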